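\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{Nested expectations without conditional sampling: minimax rates for monotone conditional means of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the expected maximum of several conditional means can be estimated from $N$ samples of the joint distribution. The differences of the conditional means are assumed to be monotone and of bounded Hardy--Krause variation, with interactions of order at most $d$ among the $K$ outer variables. Neither continuity nor a margin condition is required. For independent outer variables we prove that, up to logarithmic factors, the minimax mean squared error is $N^{-1}$ if $d\le 2$ and $N^{-2d/(3d-2)}$ if $d\ge 3$, whatever the value of $K$. For $K\ge3$ this improves by a power of $N$ on the rates $N^{-2/K}$ and $N^{-2/3}$ that are known under monotonicity and under bounded variation. A rank-based estimator attains the rate in nearly linear time. We also determine the effect of dependence among the outer variables. The exponent is unchanged if their copula density is bounded above and below, $d$ is replaced by $\min(d+1,K)$ if it is only bounded above, and the exponent is $2/3$ under arbitrary dependence.
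\end{abstract}

\begin{highlights}
\item Minimax exponents are found for the value of information from joint samples.
\item With pairwise interactions, the Monte Carlo rate holds up to logarithms in every dimension.
\item Allowing the copula density to vanish costs one order of interaction.
\end{highlights}

\begin{keyword}
nested expectation\sep expected value of sample information\sep post-stratification\sep Hardy--Krause variation\sep minimax rate
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $X=(X_1,\dots,X_J)\in[0,1]^J$ and $Y=(Y_1,\dots,Y_K)\in\mathbb{R}^K$ be random vectors, where $J,K\ge2$. We are concerned with the nested expectation $\E f(\E[X\mid Y])$ for the outer function that arises in value of information analysis, namely
\begin{equation}\label{eq:I}
I=\E\max_{1\le j\le J}\E[X_j\mid Y].
\end{equation}
The data are $N$ i.i.d.\ copies of $(X,Y)$. We cannot draw $X$ from its conditional distribution given $Y$.

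Hironaka and Goda \cite{HG} estimate nested expectations from such data by sorting the sample along each coordinate of $Y$ in turn and averaging $X$ within the resulting strata. For Lipschitz $f$ they bound the mean squared error (MSE) by a multiple of $N^{-1/\max(2,K)}$. They assume that the coordinates of $Y$ are independent and that $\E[X\mid Y]$ is a Lipschitz function of $F_Y(Y)$, where $F_Y$ is the distribution function of $Y$. They ask whether the rate can be freed of $K$ and whether independence can be relaxed.

Their estimator sees $Y$ only through ranks, and their hypothesis is likewise unaffected by increasing transformations of the coordinates. It is restrictive, however, because it ties the conditional mean to one particular distribution function. This suggests the question of the present paper: \emph{what is the best possible accuracy when the conditional means are themselves distribution functions, of unknown measures?} We work with a somewhat larger class, and only the differences of the means need to belong to it. Suppose that the marginal distribution functions $F_{Y_k}$ are continuous, and put $U=(F_{Y_1}(Y_1),\dots,F_{Y_K}(Y_K))$. Fix $V\ge1$ and $d\in\{1,\dots,K\}$.

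\begin{assumption}\label{ass}
For all $j<j'$, the function $h_{jj'}(u)=\E[X_j-X_{j'}\mid U=u]$ has a version $h:[0,1)^K\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $h(u)=\nu([0,u_1]\times\dots\times[0,u_K])$ for a signed measure $\nu$ of total variation at most $V$, carried by the points with at most $d$ nonzero coordinates.
\item[(ii)] For each $k$, either $h$ is nondecreasing in $u_k$ on the whole cube, or it is nonincreasing in $u_k$ on the whole cube.
\end{enumerate}
\end{assumption}

Part (i) says that $h$ is right-continuous with bounded Hardy--Krause variation \cite{AD}, and that it is a sum of functions of at most $d$ variables. The case $d=1$ is an additive model, as in the regression method of \cite{Strong}, and $d=K$ allows all interactions. Part (ii) is automatic when $\nu$ is nonnegative away from the origin. The directions of monotonicity need not be known.

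\begin{example}[expected value of sample information]
Let $X_j=\mathrm{NB}_j(\theta)$ be the net benefit of treatment $j$, where $\theta\in[0,1)^K$, and let $Y_k$ be a measurement of $\theta_k$. The expected value of sample information is $I-\max_j\E X_j$. Suppose that the pairs $(\theta_k,Y_k)$ are independent and that $p_k(z,u)=\PP(\theta_k\ge z\mid U_k=u)$ is nondecreasing and right-continuous in $u$. If $\mathrm{NB}_j-\mathrm{NB}_{j'}$ satisfies (i) and (ii) with a measure $\nu$, then
\[
h_{jj'}(u)=\int\prod_{k=1}^K p_k(z_k,u_k)\,\nu(\mathrm{d}z).
\]
Each factor is the distribution function of a measure of mass at most one, and equals one if $z_k=0$. Hence $h_{jj'}$ satisfies (i) with the same $V$ and $d$. It satisfies (ii) by stochastic ordering.
\end{example}

The best bounds that we know of for this problem each use one half of Assumption~\ref{ass}. A function of bounded Hardy--Krause variation can be estimated with squared $L^2$ error $N^{-2/3}$ up to logarithms, and this exponent is optimal even for nonnegative $\nu$ \cite{FGS}; see \cite{BvdL} for random designs. Substituting such an estimate in \eqref{eq:I} gives an MSE bound of the same order. On the other hand, maximizing the empirical benefit over monotone decision rules gives the bound $N^{-2/K}$, up to logarithms \cite{MT,KST,Han}. Faster rates are available under a margin condition, which limits the probability that two treatments are nearly tied \cite{LvdL}, or under high smoothness \cite{WWZ,CNB}. We assume neither. A sparse grid version of post-stratification, with a guarantee aimed at low-dimensional $Y$, is proposed in \cite{HG2}.

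We show that the two halves together give more than either does alone. Fix $\kappa>1$. Among the distributions satisfying Assumption~\ref{ass} we distinguish three classes according to the law of $U$, that is, the copula of $Y$. To each class we attach a number $D$:
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
Class & Law of $U$ & $D$\\ \hline
$\cP_1$ & density between $1/\kappa$ and $\kappa$ & $d$\\
$\cP_2$ & density at most $\kappa$ & $\min(d+1,K)$\\
$\cP_3$ & arbitrary & $\infty$\\ \hline
\end{tabular}
\end{center}
Our main result is that the minimax MSE over each class is $N^{-\gamma(D)}$ up to powers of $\log N$, where
\[
\gamma(D)=\min\Bigl\{1,\frac{2D}{3D-2}\Bigr\},\qquad \gamma(\infty)=\frac23 .
\]
For example, take three independent outer variables. Both of the known bounds are then $N^{-2/3}$, whereas the true rate is $N^{-6/7}$. If there are only pairwise interactions, the rate is $N^{-1}$ for any number of independent outer variables. For $K=2$ and for $\cP_3$ our upper exponents agree with those above, and these cases are included to complete the picture.

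Several of our tools are standard. We use least squares on sparse grids \cite{GGT} with the stability argument of \cite{CDL}, and thresholding of tensor product wavelet coefficients \cite{DJ,Neumann}. The idea of enlarging a neighborhood until a sign becomes significant is taken from \cite{BDFM}, and our second estimator selects sets in the manner of \cite{Yatracos}. The lower bounds combine moment matching \cite{LNS,CL} with the antichains familiar from isotonic regression \cite{HWCS}. The new point is a division of labor. Bounded variation, through an $L^3$ estimate, settles the comparisons in which $|h|$ is large, and monotonicity settles those in which it is small.

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:discussion} compares the results with other methods.

\section{Method}\label{sec:method}

Put $n=\lfloor N/3\rfloor$ and $\ell=\lceil\log_2n\rceil$, and let $L$ be the largest integer with $2^L\le n/\ell^{d+1}$. We take $N$ large enough that $2^L\ge\sqrt n$. A \emph{cube of level $q$} is a half-open dyadic cube of side $2^{-q}$ in $[0,1)^K$. Both estimators split the data into three blocks of size $n$ and proceed as follows.

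\begin{enumerate}
\item For each $k$, sort the values of $Y_k$ in the first block. Cut the real line into $2^L$ bins at the order statistics of ranks $\lfloor bn/2^L\rfloor$, $1\le b<2^L$. For any further observation, let $\widehat U_k$ be $2^{-L}$ times the number of cuts not exceeding $Y_k$.
\item For each pair $j<j'$, put $Z=X_j-X_{j'}$. From the second block $(Z^{(i)},\widehat U^{(i)})_{i=1}^n$ construct a \emph{sign rule} $\sigma_{jj'}:[0,1)^K\to\{-1,1\}$ that is constant on the cubes of level $L$. The value $1$ means that $j$ is preferred to $j'$.
\item For each observation in the third block, start from treatment $1$ and compare the current choice with $2,\dots,J$ in turn, keeping the one preferred at $\widehat U$. Call the survivor $\hat\jmath$. The estimate $\widehat I$ is the average of $X_{\hat\jmath}$ over the third block.
\end{enumerate}

The estimators differ only in the sign rule. To define the first, let $\psi_{0,0}=1$ on $[0,1)$, and for $s\ge1$ and $0\le a<2^{s-1}$ let
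\[
\psi_{s,a}(u)=2^{(s-1)/2}\bigl(\one_{[0,1/2)}-\one_{[1/2,1)}\bigr)(2^{s-1}u-a).
\]
For multi-indices $s,a$ we write $\psi_{s,a}$ for the tensor product. These Haar functions form an orthonormal basis of $L^2([0,1)^K)$. For fixed $s$ their supports partition the cube into boxes of a common volume $\beta_s$, and $|\psi_{s,a}|=\beta_s^{-1/2}$ on its support. Let $\cS$ be the set of $s\in\mathbb{N}_0^K$ with at most $d$ nonzero entries, write $|s|=s_1+\dots+s_K$, and put
\[
\Lambda=\{(s,a):s\in\cS,\ |s|\le L\}.
\]
Finally, let $P_q$ be the operator that averages a function over each cube of level $q$. It retains exactly the Haar terms with $\max_ks_k\le q$.

\begin{algorithm}[sparse grid post-stratification]\label{alg:1}
Put $\tau=\ell^{d+1}/\sqrt n$ and $w_q=2^{qd/2}\tau$. Put $\delta=\ell^{3d/2}\tau^{1-\gamma(d)/2}$ if $d\ge3$, and $\delta=\infty$ if $d\le2$. Let $\widehat h=\sum_{\lambda\in\Lambda}\widehat c_\lambda\psi_\lambda$ be a least squares fit of $Z^{(i)}$ on $\widehat U^{(i)}$, and let
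\[
\bar h=\sum_{\lambda\in\Lambda}\widehat c_\lambda\one\{|\widehat c_\lambda|>2\tau\}\,\psi_\lambda .
\]
Let $\sigma_0(u)$ be the sign of $P_q\widehat h(u)$ for the largest integer $q\in[0,L/d]$ such that $|P_q\widehat h(u)|>w_q$. If there is no such $q$, let $\sigma_0(u)=1$. The sign rule is
\[
\sigma(u)=\begin{cases}\operatorname{sgn}\bar h(u)&\text{if }|\bar h(u)|>\delta,\\ \sigma_0(u)&\text{otherwise.}\end{cases}
\]
\end{algorithm}

Algorithm~\ref{alg:1} does not use $V$, $\kappa$ or the directions of monotonicity. It estimates the average of $h$ over a small cube by pooling observations from distant parts of the domain. Such observations may not exist when the copula density can vanish, so we need a second rule for $\cP_2$ and $\cP_3$.

This rule uses finite families of sets $\cC^{\mathrm{var}}_t$ and $\cC^{\mathrm{mon}}_q$, constructed in Lemma~\ref{lem:cover}. They contain the empty set, consist of unions of cubes of level $L$, and do not depend on the unknown distribution. We write $\#A$ for the number of $i$ with $\widehat U^{(i)}\in A$, and $\sum_A$ for a sum over those $i$.

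\begin{algorithm}[selection of strata]\label{alg:2}
For each $t\in\{1,1/2,1/4,\dots\}$ with $t\ge n^{-1/2}$, take
\[
\cC=\begin{cases}\cC^{\mathrm{var}}_t&\text{if }D=\infty\text{ or }t\ge t_*=n^{-(D-1)/(3D-2)},\\
\cC^{\mathrm{mon}}_q,\ q=\lfloor D^{-1}\log_2(nt^2)\rfloor&\text{otherwise,}\end{cases}
\]
and put $H=4\log(2n|\cC|)$. Call $(A,B)\in\cC^2$ \emph{admissible} if, for all $C\in\cC$,
\[
\sum_{A\cap C}\Bigl(Z^{(i)}-\frac{3t}4\Bigr)\ge-\sqrt{H\,\#(A\cap C)},\qquad
\sum_{B\cap C}\Bigl(Z^{(i)}-\frac{5t}4\Bigr)\le\sqrt{H\,\#(B\cap C)}.
\]
Choose an admissible pair $(A_t^+,B_t^+)$ that maximizes $\#(A\cup B)$. Define $A_t^-$ in the same way with $-Z$ in place of $Z$.

Given $u$, find the largest $t$ with $u\in A_t^+\cup A_t^-$. Put $\sigma(u)=1$ if $u\in A_t^+$ or if there is no such $t$, and $\sigma(u)=-1$ otherwise.
\end{algorithm}

Algorithm~\ref{alg:1} runs in nearly linear time (Remark~\ref{rem:cost}). Algorithm~\ref{alg:2} is an exhaustive search, and its purpose is to identify the attainable rate.

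\section{Theoretical Analysis}\label{sec:theory}

We first bound the MSE of the two algorithms and then show that the exponents cannot be improved. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $J,K,V,\kappa$, and $N$ is always large enough in terms of these. Norms of functions and the volume $\operatorname{vol}$ refer to Lebesgue measure.

\begin{theorem}[Upper bound for $\cP_1$]\label{thm:1}
For every distribution in $\cP_1$, the estimator based on Algorithm~\ref{alg:1} satisfies
\[
\E(\widehat I-I)^2\lesssim N^{-\gamma(d)}(\log N)^{5d}.
\]
\end{theorem}

The proof rests on three lemmas, the first two of which hold in all three classes. Call the first block \emph{good} if each bin of each $Y_k$ has probability between $2^{-L-1}$ and $2^{1-L}$. Define the regret of a sign rule by
\[
\cR_{jj'}=\E\bigl[\,|h_{jj'}(U)|\,\one\{\sigma_{jj'}(\widehat U)h_{jj'}(U)<0\}\bigm|\text{first two blocks}\bigr],
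\]
where $U$ belongs to a new observation.

\begin{lemma}\label{lem:reduction}
The first block is good with probability $1-O(1/n)$. Moreover,
\[
\E(\widehat I-I)^2\le\frac1n+\E\Bigl(\sum_{j<j'}\cR_{jj'}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
The probability of a bin is a spacing of uniform order statistics. It has the law $\mathrm{Beta}(r,n+1-r)$ for some $r$ with $|r-n2^{-L}|\le2$. Such a variable is at most $x$ with probability $\PP(\mathrm{Bin}(n,x)\ge r)$. Since $n2^{-L}\ge\ell^2$, Chernoff's bound shows that a given bin fails the requirement with probability at most $2e^{-c\ell^2}$, for an absolute constant $c>0$. There are at most $Kn$ bins.

In step 3, each comparison increases the gap between the best conditional mean seen so far and that of the current choice by at most $|h_{jj'}|\one\{\sigma_{jj'}h_{jj'}<0\}$. No pair is compared twice. Given the first two blocks, $\widehat I$ therefore has mean in $[I-\sum\cR_{jj'},I]$ and variance at most $1/n$.
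\end{proof}

Since $\cR_{jj'}\le1$, it suffices to fix a good first block and one pair, and to bound its regret $\cR$ outside an event of probability $O(1/n)$.

We also change variables. For each $k$, take the increasing piecewise linear bijection of $[0,1)$ that sends the images of the cuts under $F_{Y_k}$ to the points $b2^{-L}$. Its slopes lie in $[1/2,2]$. \emph{For the rest of the proofs of the upper bounds, $U$ and $h$ denote the transformed variable and function.} Assumption~\ref{ass} still holds, and the density bounds hold with $\kappa_1=2^K\kappa$ in place of $\kappa$. Almost surely $U$ and $\widehat U$ lie in the same cube of level $L$, so we may replace $\widehat U$ by $U$ in both algorithms.

Let $c_{s,a}$ be the Haar coefficients of $h$, and put $h_s=\sum_ac_{s,a}\psi_{s,a}$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] We have $h_s=0$ for $s\notin\cS$, and $\sum_a|c_{s,a}|\le V\beta_s^{1/2}$ for $s\in\cS$.
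\item[(b)] The cubes of level $q$ split into at most $K2^{q(K-1)}$ chains, which depend only on the directions of monotonicity, such that $\sup_Qh\le\inf_{Q'}h$ whenever $Q$ precedes $Q'$ in a chain.
\end{enumerate}
\end{lemma}

\begin{proof}
At each level $s\ge1$, the function $\one\{u\ge z\}$ of one variable has at most one nonzero Haar coefficient, and it has none if $z=0$. Every coefficient, including that of level $0$, is bounded in modulus by the $L^1$ norm of its Haar function. Taking products, the coefficients of $\prod_k\one\{u_k\ge z_k\}$ with index $s$ have absolute sum at most $\beta_s^{1/2}$. They vanish unless $z_k\ne0$ whenever $s_k\ne0$. Integration against $\nu$ gives (a).

For (b), let $e\in\{-1,1\}^K$ list the directions in which $h$ is nondecreasing. Index the cubes by integer vectors $b$ and take the maximal sequences $b,b+e,b+2e,\dots$. Each starts on one of $K$ faces of the grid.
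\end{proof}

By (a), $\|h_s\|_p\le V\beta_s^{1/p}$ for $1\le p\le\infty$. For $s\in\cS$ we have $2^{-|s|}\le\beta_s\le2^{d-|s|}$, and $O((k+1)^{d-1})$ elements of $\cS$ have $|s|=k$. Hence $|\Lambda|\lesssim2^L\ell^{d-1}\le n/\ell^2$. The remainder $r=h-\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda$ satisfies
\begin{equation}\label{eq:r}
\|r\|_2^2\lesssim2^{-L}\ell^{d-1}\lesssim\frac{\ell^{2d}}n,\qquad
\|r\|_3\lesssim2^{-L/3}\ell^{d-1}\lesssim\ell^d\tau^{2/3},\qquad
\|r\|_\infty\lesssim\ell^d .
\end{equation}
The first bound uses orthogonality and the second the triangle inequality. The third uses $|h|\le1$ and the fact that only $O(\ell^d)$ indices $s$ occur in $\Lambda$.

We will use two tail bounds. If $S$ is a sum of independent variables with values in $[0,1]$, then Markov's inequality applied to $e^{\pm S}$ gives
\begin{equation}\label{eq:tail}
\PP(S>2\E S+x)\le e^{-x},\qquad \PP(S<\tfrac12\E S-x)\le e^{-x}.
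\end{equation}
Given the $U^{(i)}$, the errors $\varepsilon_i=Z^{(i)}-h(U^{(i)})$ are independent and centered, and each ranges over an interval of length $2$. For weights $\omega_i$ depending only on the $U^{(i)}$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\PP\Bigl(\Bigl|\sum_i\omega_i\varepsilon_i\Bigr|>x\|\omega\|_2\Bigr)\le2e^{-x^2/2}.
\end{equation}

\begin{lemma}\label{lem:ls}
In the class $\cP_1$, with probability $1-O(1/n)$,
\[
\max_{\lambda\in\Lambda}|\widehat c_\lambda-c_\lambda|\le\tau\qquad\text{and}\qquad
\|P_q\widehat h-P_qh\|_\infty\le w_q\quad(0\le q\le L/d).
\]
\end{lemma}

\begin{proof}
Let $\Psi=(\psi_\lambda)_{\lambda\in\Lambda}$ and $G=n^{-1}\sum_i\Psi(U^{(i)})\Psi(U^{(i)})^\top$. The eigenvalues of $\E G$ lie in $[1/\kappa_1,\kappa_1]$, and $\|\Psi(u)\|_2^2=|\Lambda|\lesssim n/\ell^2$ for every $u$.

We apply the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}. It implies that a sum $G$ of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$, satisfies
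\[
\PP\bigl(\lambda_{\min}(G)\le\tfrac12\lambda_{\min}(\E G)\bigr)\le p\,e^{-\lambda_{\min}(\E G)/(8R)},
\]
and that $\PP(\lambda_{\max}(G)\ge2\lambda_{\max}(\E G))\le p\,e^{-\lambda_{\max}(\E G)/(3R)}$. Here $R\lesssim\ell^{-2}$ and $p\le n$. Together with \eqref{eq:r} and \eqref{eq:tail}, this shows that with probability $1-O(1/n)$,
\begin{equation}\label{eq:design}
\frac1{2\kappa_1}\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le2\kappa_1,\qquad \sum_ir(U^{(i)})^2\lesssim\ell^{2d+1}.
\end{equation}

On this event, for a fixed $b\in\mathbb{R}^\Lambda$, the normal equations give
\[
b^\top(\widehat c-c)=\sum_i\omega_i\bigl(r(U^{(i)})+\varepsilon_i\bigr),\qquad \omega_i=\frac1nb^\top G^{-1}\Psi(U^{(i)}),
\]
and $\|\omega\|_2^2=b^\top G^{-1}b/n\le2\kappa_1\|b\|_2^2/n$. By the Cauchy--Schwarz inequality and \eqref{eq:hoeffding} with $x=\ell$,
\begin{equation}\label{eq:functional}
|b^\top(\widehat c-c)|\lesssim\|b\|_2\,\ell^{d+1/2}n^{-1/2}=\|b\|_2\,\tau\ell^{-1/2},
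\end{equation}
except with probability $2e^{-\ell^2/2}$.

Take for $b$ the coordinate vectors, and the vectors with entries $\psi_{s,a}(u)\one\{\max_ks_k\le q\}$ for $u\in[0,1)^K$ and $q\le L/d$. There are $O(n^K)$ distinct vectors, so \eqref{eq:functional} holds for all of them with probability $1-O(1/n)$. A vector of the second kind has $\|b\|_2^2\lesssim2^{qd}$. By Lemma~\ref{lem:structure}(a) and $qd\le L$, all nonzero Haar terms of $P_qh$ are indexed by $\Lambda$. Thus $b^\top(\widehat c-c)=P_q\widehat h(u)-P_qh(u)$ for such a vector. The factor $\ell^{-1/2}$ absorbs the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We work on the event of Lemma~\ref{lem:ls}.

First we bound $\bar h-h$ in $L^3$. If a coefficient is kept, then $|c_\lambda|>\tau$ and its error is at most $\tau$. If it is discarded, its error is $|c_\lambda|\le3\tau$. In both cases the error is at most $3\min(|c_\lambda|,\tau)$. For $s\in\cS$ with $|s|\le L$, the third power of the $L^3$ norm of the part of $\bar h-h$ with index $s$ is therefore at most
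\[
27\beta_s^{-1/2}\sum_a\min(|c_{s,a}|,\tau)^3\le27\tau^2\beta_s^{-1/2}\sum_a|c_{s,a}|\le27V\tau^2 .
\]
Adding the $O(\ell^d)$ norms and using \eqref{eq:r}, we obtain
\begin{equation}\label{eq:L3}
\|\bar h-h\|_3^3\lesssim\ell^{3d}\tau^2 .
\end{equation}

Next we show that, for $0<t\le1$,
\begin{equation}\label{eq:cubes}
\operatorname{vol}\{|h|>t,\ \sigma_0h<0\}\lesssim\min\{1,(\tau/t)^{2/d}\}.
\end{equation}
We may assume that $t\ge2\tau$. Let $q$ be the largest integer with $2w_q\le t$. Then $2^{-q}\lesssim(\tau/t)^{2/d}$, and $0\le q\le L/d$ because $2^{L/2}\tau\ge1$. Suppose that the cube of level $q$ containing $u$ lies inside $\{h>t\}$. Then $P_q\widehat h(u)>t-w_q\ge w_q$, while $P_{q'}\widehat h(u)>-w_{q'}$ for $q<q'\le L/d$. Hence $\sigma_0(u)=1$. By Lemma~\ref{lem:structure}(b), each chain has at most one cube that meets $\{h>t\}$ without lying inside it. These cubes have total volume at most $K2^{-q}$. The set $\{h<-t\}$ is treated in the same way, and \eqref{eq:cubes} follows.

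Now consider a point at which $\sigma h<0$. If $|\bar h|>\delta$, then $\bar h$ and $h$ have opposite signs, so $|\bar h-h|\ge\max(\delta,|h|)$. If $|\bar h|\le\delta$ and $|h|>2\delta$, then $|\bar h-h|\ge|h|/2>\delta$. In both cases $|h|\le2|\bar h-h|^3/\delta^2$. In the remaining case $|h|\le2\delta$ and $\sigma=\sigma_0$. Since the density of $U$ is at most $\kappa_1$, the bounds \eqref{eq:L3} and \eqref{eq:cubes} give
\[
\cR\lesssim\frac{\ell^{3d}\tau^2}{\delta^2}+\int_0^{\min(2\delta,1)}\min\{1,(\tau/t)^{2/d}\}\,\mathrm{d}t .
\]

For $d\le2$ the first term is absent, and the integral is $O(\tau)$ if $d=1$ and $O(\ell\tau)$ if $d=2$. For $d\ge3$, write $\gamma=\gamma(d)$. The first term equals $\tau^\gamma$. The integral is at most a multiple of
\[
\tau^{2/d}\delta^{1-2/d}=\ell^{3(d-2)/2}\tau^\gamma,\qquad\text{since}\quad
\frac2d+\frac{2d-2}{3d-2}\cdot\frac{d-2}d=\frac{2d}{3d-2}.
\]
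In all cases $\cR^2\lesssim\ell^{5d}n^{-\gamma(d)}$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{remark}\label{rem:cost}
Each vector $\Psi(u)$ has $O(\ell^d)$ nonzero entries. On the event \eqref{eq:design}, $O(\ell)$ conjugate gradient iterations compute $\widehat c$ with Euclidean error $1/n$, which does not affect \eqref{eq:functional}. The total cost is $O(N\log^{d+1}N)$ operations.

The order $d$ need not be known. One can run Algorithm~\ref{alg:1} for every order from $1$ to $K$ and report the largest estimate. All $K$ estimates have conditional mean at most $I$ and conditional variance at most $1/n$, so Theorem~\ref{thm:1} remains true.
\end{remark}

We turn to the two larger classes.

\begin{theorem}[Upper bounds for $\cP_2$ and $\cP_3$]\label{thm:2}
Let $D=\min(d+1,K)$ for $\cP_2$ and $D=\infty$ for $\cP_3$. For every distribution in the respective class, the estimator based on Algorithm~\ref{alg:2} satisfies
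\[
\E(\widehat I-I)^2\lesssim N^{-\gamma(D)}(\log N)^{4d+4}.
\]
\end{theorem}

Let $\rho$ denote the law of $U$. We call a family $\cC$ an \emph{$(\eta,\epsilon)$-cover} for $h$ if for every real $x$ it contains sets $A(x)$ and $B(x)$ such that
\[
h>x-\eta\ \text{ on }A(x),\qquad h\le x+\eta\ \text{ on }B(x),\qquad \rho(A(x)\cup B(x))\ge1-\epsilon .
\]
Part (a) of the next lemma is a discrete form of the known fact that distribution functions have metric entropy of order $1/\eta$ up to logarithms \cite{BGL}.

\begin{lemma}\label{lem:cover}
There are families as described in Section~\ref{sec:method} such that the following holds for every $h$ satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] In $\cP_3$, for $0<t\le1$, the family $\cC^{\mathrm{var}}_t$ is a $(t/4,\epsilon)$-cover with $\epsilon\lesssim2^{-L}/t$, and $\log|\cC^{\mathrm{var}}_t|\lesssim\ell^{2d+1}/t$.
\item[(b)] In $\cP_2$, for $0\le q\le L$, the family $\cC^{\mathrm{mon}}_q$ is a $(0,\epsilon)$-cover with $\epsilon\lesssim2^{-q}$, and $\log|\cC^{\mathrm{mon}}_q|\lesssim\ell\,2^{q(D-1)}$.
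\end{enumerate}
\end{lemma}

\begin{proof}
In each case the family consists of the empty set and all sets that the construction below produces as $h$ and $x$ vary.

(a) Put $\eta=t/4$. A \emph{slab} is a set $\{u:b2^{-L}\le u_k<(b+1)2^{-L}\}$. Let $E$ be the union of the slabs whose $|\nu|$-measure exceeds $\eta/(2K)$. There are at most $2K^2V/\eta$ of them, so $\rho(E)\lesssim2^{-L}/\eta$. If $u$ and $u'$ lie in one cube of level $L$, then the symmetric difference of the boxes $[0,u]$ and $[0,u']$ is covered by the $K$ slabs through that cube. Hence $|h-P_Lh|\le\eta/2$ outside $E$.

The function $P_Lh$ is the sum of the $h_s$ over the $T\lesssim\ell^d$ indices $s\in\cS$ with $\max_ks_k\le L$. Round each amplitude $\beta_s^{-1/2}c_{s,a}$ towards zero to an integer multiple of $\eta/(2T)$. The resulting function $g$ satisfies $|g-P_Lh|\le\eta/2$. Take $A(x)=\{g>x\}\setminus E$ and $B(x)=\{g\le x\}\setminus E$.

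By Lemma~\ref{lem:structure}(a), the integer multipliers have absolute sum at most $2T^2V/\eta$. Thus $g$ is specified by a list of at most that many signed Haar functions, each chosen from $2^{LK}$ functions. The set $E$ is specified by $O(1/\eta)$ slabs out of $K2^L$, and each $g$ has at most $2^{LK}+1$ different sets $\{g>x\}$. This gives the stated count.

(b) Let $S$ be the collection of cubes of level $q$ on which $P_qh>x$. It meets each chain in a final segment. Let $A(x)$ be the union of these segments, each without its first cube. Let $B(x)$ be the union of the complementary initial segments, each without its last cube. By Lemma~\ref{lem:structure}(b), $h>x$ on $A(x)$ and $h\le x$ on $B(x)$. At most two cubes per chain are left out, so we can take $\epsilon=2K\kappa_12^{-q}$.

These sets are determined by $S$ and the directions of monotonicity. We count the possible $S$ in two ways. Choosing one segment in each chain shows that the logarithm of their number is $O(\ell\,2^{q(K-1)})$. Also, by Lemma~\ref{lem:structure}(a), $P_qh-x$ lies in a fixed linear space of dimension $O(2^{qd})$. The positivity sets of a $p$-dimensional space of functions on $k$ points number at most $(k+1)^p$ \cite[Chapter~13]{DGL}, so the logarithm is also $O(\ell\,2^{qd})$. Finally, $D-1=\min(d,K-1)$.
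\end{proof}

\begin{lemma}\label{lem:select}
Suppose that the family $\cC$ used at level $t$ in Algorithm~\ref{alg:2} is a $(t/4,\epsilon)$-cover for $h$. With probability $1-O(n^{-2})$,
\[
\rho\bigl(A_t^+\cap\{h\le0\}\bigr)+\rho\bigl(\{h>2t\}\setminus A_t^+\bigr)\lesssim\epsilon+\frac H{nt^2}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:tail}, \eqref{eq:hoeffding} and a union bound. With probability $1-O(n^{-2})$, every set $S$ of the form $A\cap B$ or $(A\cup B)^c$ with $A,B\in\cC$ satisfies
\[
\Bigl|\sum_S\varepsilon_i\Bigr|\le\sqrt{H\,\#S},\qquad \tfrac12n\rho(S)-H\le\#S\le2n\rho(S)+H .
\]
On this event $(A(t),B(t))$ is admissible. By the choice of $(A_t^+,B_t^+)$, the complement of $A_t^+\cup B_t^+$ then has $\rho$-measure $O(\epsilon+H/n)$.

Let $S=A_t^+\cap B(t/4)$. Since $h\le t/2$ on $S$, admissibility gives
\[
-\sqrt{H\,\#S}\le\sum_S\Bigl(Z^{(i)}-\frac{3t}4\Bigr)\le-\frac t4\,\#S+\sqrt{H\,\#S}.
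\]
Hence $\#S\le64H/t^2$ and $\rho(S)\lesssim H/(nt^2)$. The set $\{h\le0\}$ is disjoint from $A(t/4)$, so it lies in $B(t/4)$ apart from a set of measure at most $\epsilon$. This bounds the first term.

Similarly, $h>3t/2$ on $B_t^+\cap A(7t/4)$, and the second admissibility condition shows that this set has measure $O(H/(nt^2))$. The set $\{h>2t\}$ is disjoint from $B(7t/4)$. Thus $\{h>2t\}\setminus A_t^+$ lies in $B_t^+\cap A(7t/4)$ apart from a set of measure $O(\epsilon+H/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $e_t$ be the sum of the left side in Lemma~\ref{lem:select} and its analogue for $-h$ and $A_t^-$. Suppose that $h(u)>2t$ and $\sigma(u)=-1$. Then either $u\notin A_t^+$, or $u\in A_{t'}^-$ for some $t'\ge t$. The same holds with the signs exchanged, so
\[
\rho\{|h|>2t,\ \sigma h<0\}\le\sum_{t'\ge t}e_{t'}.
\]
Multiplying by $t$ and summing over the dyadic levels, we obtain $\cR\lesssim n^{-1/2}+\sum_tte_t$.

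With probability $1-O(1/n)$, Lemma~\ref{lem:select} applies at all $O(\ell)$ levels and for both signs. By Lemma~\ref{lem:cover},
\[
e_t\lesssim\frac{\ell^{2d+1}}{nt^3}\quad\text{when }\cC=\cC_t^{\mathrm{var}},\qquad
e_t\lesssim2^{-q}+\frac{\ell\,2^{q(D-1)}}{nt^2}\lesssim\frac{\ell}{(nt^2)^{1/D}}\quad\text{when }\cC=\cC^{\mathrm{mon}}_q .
\]
In the second case $0\le q\le L$, because $1\le nt^2\le n$, $D\ge2$ and $2^L\ge\sqrt n$.

For $\cP_2$, the resulting bound on $te_t$ is decreasing in $t$ for $t\ge t_*$ and nondecreasing for $t<t_*$. Since
\[
\frac1{nt_*^2}=n^{-1/D}t_*^{1-2/D}=n^{-D/(3D-2)},
\]
we have $te_t\lesssim\ell^{2d+1}n^{-\gamma(D)/2}$ at every level. For $\cP_3$ we also use $e_t\le2$, and get $te_t\lesssim\ell^{2d+1}\min\{t,1/(nt^2)\}\le\ell^{2d+1}n^{-1/3}$. In both cases $\cR\lesssim\ell^{2d+2}n^{-\gamma(D)/2}$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

It remains to show that the three exponents are optimal.

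\begin{theorem}[Lower bounds]\label{thm:3}
Let $\cP$ be one of $\cP_1,\cP_2,\cP_3$, and let $D$ be $d$, $\min(d+1,K)$ or $\infty$, respectively. Every estimator $\widehat I$ based on $N$ joint samples satisfies
\[
\sup_{\cP}\E(\widehat I-I)^2\gtrsim N^{-\gamma(D)}(\log N)^{-2}.
\]
This holds even if the law of $Y$ is known. For $\cP_1$ it holds with $Y$ uniform on $[0,1)^K$.
\end{theorem}

In all the examples below, $Z\in\{-1,1\}$ has conditional mean $h(Y)$, and
\[
X_1=\frac{1+Z}2,\qquad X_2=\dots=X_J=\frac{1-Z}2 .
\]
Every difference of conditional means is then $h$ or $0$, and $I=(1+\E|h(Y)|)/2$. The following lemma is the moment matching argument of \cite{LNS,CL} in this setting.

\begin{lemma}\label{lem:lower}
Let $Q_1,\dots,Q_M$ be disjoint sets with $\PP(Y\in Q_a)=p$, where $N^{1/4}\le M\le N$. Let $0<\alpha\le1$ satisfy $Np\alpha^2\le1$. Suppose that $h_0$ takes values in $[-1,1]$ and vanishes on every $Q_a$. For $\xi\in[-1,1]^M$, let $h_\xi=h_0+\alpha\sum_a\xi_a\one_{Q_a}$ almost surely. Then every estimator has MSE at least a constant multiple of $(Mp\alpha/\log N)^2$ for some $\xi$.
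\end{lemma}

\begin{proof}
Put $k=2\lceil\log N\rceil$. We use \cite[Lemma~1]{CL} together with Bernstein's theorem that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $k$ has error of order $1/k$. They provide probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $k$ and for which
\[
\int|x|\,\mathrm{d}\pi_1-\int|x|\,\mathrm{d}\pi_0\ge c_0/k,
\]
where $c_0>0$ is absolute. Draw the $\xi_a$ independently, either all from $\pi_0$ or all from $\pi_1$.

Condition on the outer samples, and suppose that $N_a$ of them fall in $Q_a$. Under a prior $\pi$, the corresponding signs $z_i$ have density
\[
\int\prod_i(1+\alpha xz_i)\,\pi(\mathrm{d}x)=\sum_S\alpha^{|S|}\int x^{|S|}\,\pi(\mathrm{d}x)\prod_{i\in S}z_i
\]
with respect to the uniform law on $\{-1,1\}^{N_a}$. The products $\prod_{i\in S}z_i$ are orthonormal. Hence the total variation distance between the two laws is at most $(\sum_{j>k}\binom{N_a}j\alpha^{2j})^{1/2}$. Signs in different sets $Q_a$ are independent, and the remaining signs have the same law under both priors. Since $\E\binom{N_a}j\le(Np)^j/j!$, Jensen's inequality bounds the distance between the two laws of the whole data set by
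\[
M\Bigl(\sum_{j>k}\frac1{j!}\Bigr)^{1/2}\le\frac N{\sqrt{k!}}\longrightarrow0 .
\]

On the other hand, $I$ is a constant plus $\frac12p\alpha\sum_a|\xi_a|$. Its two prior means differ by at least $4\Delta$, where $\Delta=c_0Mp\alpha/(8k)$. Its prior variances are at most $M(p\alpha)^2=o(\Delta^2)$. Suppose that $\PP(|\widehat I-I|\ge\Delta)\le1/4$ for all $\xi$. Comparing $\widehat I$ with the midpoint of the two means would then give a test whose error probabilities sum to at most $1/2+o(1)$. This contradicts the bound on the total variation distance, so the MSE is at least $\Delta^2/4$ for some $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Take $Y$ uniform, and compare $h\equiv0$ with $h\equiv1/(2\sqrt N)$. The values of $I$ differ by $1/(4\sqrt N)$, and the $\chi^2$ divergence between the laws of the data is at most $e^{1/4}-1$. The minimax MSE is therefore $\gtrsim1/N$ in every class. This settles the cases with $D\le2$.

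The other cases share one construction. Fix an integer $2\le v\le K$ and a number $\zeta\in(0,1]$, and let $m$ be a positive integer. For $y\in[0,1)^K$ and $k\le v$, put $a_k(y)=\min\{\lfloor my_k/\zeta\rfloor,m\}$. For $a\in\mathbb{N}_0^v$ with $|a|=m-1$, define the boxes
\[
Q_a=\{y:a_k(y)=a_k\text{ for }k\le v\},\qquad Q_a'=\{y:a_k(y)=a_k\text{ for }k<v\}.
\]
The number of indices is $M=\binom{m+v-2}{v-1}$, so $m^{v-1}\lesssim M\le m^{v-1}$. The larger boxes $Q_a'$ are also disjoint, because $a_v$ is determined by the other entries. Take either $S_a=Q_a$ for all $a$ or $S_a=Q_a'$ for all $a$, and put
\[
h_\xi(y)=2\alpha\bigl(|a(y)|-m+1\bigr)+\alpha\sum_a\xi_a\one_{S_a}(y),\qquad \alpha=\frac{m^{1-v}}{2v+2+2^v}.
\]

Raising one $a_k(y)$ by one adds $2\alpha$ to the first term and changes the second by at most $2\alpha$. Hence $h_\xi$ is nondecreasing in each variable. The first term is a constant plus at most $vm$ steps in single variables. Each $\one_{S_a}$ is a signed sum of at most $2^v$ indicators of upper orthants. Thus $h_\xi$ is the distribution function of a signed measure of total variation at most
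\[
2\alpha(v+1)m+2^v\alpha m^{v-1}\le1,
\]
and in particular $|h_\xi|\le1$. Its order of interaction is at most $v$ if $S_a=Q_a$, and at most $v-1$ if $S_a=Q_a'$. The first term vanishes on every $Q_a$.

\emph{The class $\cP_1$ with $d\ge3$.} Take $v=d$, $\zeta=1$, $S_a=Q_a$, $Y$ uniform and $m=\lceil N^{1/(3v-2)}\rceil$. Then $p=m^{-v}$ and $Np\alpha^2\le Nm^{2-3v}\le1$. Also $N^{1/4}\le M\le N$, since $2/7\le(v-1)/(3v-2)<1/3$. Lemma~\ref{lem:lower} applies with
\begin{equation}\label{eq:sep}
Mp\alpha\asymp m^{-v}\asymp N^{-v/(3v-2)}.
\end{equation}
This also covers $\cP_2$ when $d=K$.

\emph{The class $\cP_2$ with $2\le d<K$.} Take $v=d+1$, $S_a=Q_a'$ and $m=\lceil N^{1/(3v-2)}\rceil$. Choose $\zeta\le1/2$ with $(1-\zeta)^{-K}\le\kappa$. Let $Y$ be uniform on
\[
\Omega=[0,1)^K\setminus\bigcup_a(Q_a'\setminus Q_a).
\]
The removed set lies in $\{y_1<\zeta,\ y_2<\zeta\}$, so each of its sections $\{y_k=\text{const}\}$ has volume at most $\zeta$. The marginal densities of $Y$ are therefore at least $(1-\zeta)/\operatorname{vol}\Omega$, and the copula density is at most $(\operatorname{vol}\Omega)^{K-1}(1-\zeta)^{-K}\le\kappa$. Each $F_{Y_k}$ is an increasing bijection of $[0,1)$, so Assumption~\ref{ass} holds in the variable $U$. Almost surely $\one_{Q_a'}(Y)=\one_{Q_a}(Y)$. Finally, $p=(\zeta/m)^v/\operatorname{vol}\Omega$ satisfies $m^{-v}\lesssim p\le m^{-v}$. Lemma~\ref{lem:lower} applies again, and \eqref{eq:sep} holds with $v=d+1$.

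\emph{The class $\cP_3$.} Take $v=2$, $\zeta=1$, $S_a=Q_a'$ and $m=\lceil N^{1/3}\rceil$. Let $Y$ be uniform on $\bigcup_aQ_a$, so that its marginals are uniform. The function $h_\xi$ is additive, $M=m$, $p=1/m$ and $Np\alpha^2\le1$. Lemma~\ref{lem:lower} applies with $Mp\alpha\asymp N^{-1/3}$.
\end{proof}

\begin{remark}
Both parts of Assumption~\ref{ass} are needed, even for uniform $Y$. Without (ii), apply Lemma~\ref{lem:lower} to $m=\lceil N^{1/3}\rceil$ equal intervals of $y_1$, with $h_0=0$ and $\alpha=1/(2m)$. The MSE is then $\gtrsim N^{-2/3}(\log N)^{-2}$, as one expects from \cite{LNS}. Without a bound on $V$, and for $d\ge3$, use the boxes $Q_a$ with $v=d$, $\zeta=1$ and $m=\lceil N^{1/d}\rceil$, together with $h_0=\operatorname{sgn}(|a(y)|-m+1)$ and $\alpha=1$. The MSE is then $\gtrsim N^{-2/d}(\log N)^{-2}$.
\end{remark}

\begin{remark}
The upper bounds extend to $\E f(\E[X\mid Y])$ when $X\in[0,1]$ is scalar, its conditional mean satisfies (i) and (ii), and $f$ is convex and Lipschitz. Write
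\[
f(x)=f(0)+f'(0+)x+\int_{(0,1)}\bigl(\max(x,t)-t\bigr)\,\mathrm{d}f'(t).
\]
Apply Theorem~\ref{thm:1} or~\ref{thm:2} to the pair $(X,t)$, with $V+1$ in place of $V$, and integrate the estimates over $t$. By Minkowski's inequality the rate is unchanged, with a constant that also depends on the Lipschitz constant of $f$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We close by relating the results to three existing approaches and by noting what remains open.

The first is the post-stratification of \cite{HG}. Like that method, ours needs only joint samples and uses only the ranks of the outer variables. Neither set of hypotheses contains the other, since \cite{HG} allows any Lipschitz outer function and does not require monotonicity. Within our class, both questions raised there have precise answers. The exponent does not depend on $K$ in $\cP_1$, and it exceeds $2/3$ even when all interactions are present. Independence can be replaced by two-sided bounds on the copula density without loss, but it cannot simply be dropped. With pairwise interactions and $K\ge3$, the exponents for $\cP_1$, $\cP_2$ and $\cP_3$ are $1$, $6/7$ and $2/3$.

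The second is sampling of the inner variable. The nested Monte Carlo estimator has MSE of order at most $N^{-1/2}$ for Lipschitz outer functions and $N^{-2/3}$ for smooth ones \cite{Rainforth}. The multilevel method of \cite{HGGT} reaches $N^{-1}$ under assumptions on the behavior near the decision boundary. In $\cP_1$, joint samples alone reach this last rate up to logarithms if and only if $d\le2$.

The third is additive regression \cite{Strong}. For monotone conditional means in $\cP_1$, adding all pairwise interactions to an additive model does not change the exponent. In $\cP_2$ with $K\ge3$ it does, because gaps in the support of $Y$ can prevent observations from being pooled.

Our upper and lower bounds differ by powers of $\log N$, and we have not determined the exact powers. The thresholds in Algorithm~\ref{alg:1} were chosen to simplify the proof and would need calibration at practical sample sizes; we report no numerical experiments. We also do not know whether the rate for $\cP_2$ can be attained in polynomial time, or what the rate is for a fixed copula with unbounded density, such as a Gaussian one.

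\end{document}
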